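\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}

\newcommand{\DR}{\mathrm{DR}}
\newcommand{\PS}{\mathtt{PredSLS}}
\newcommand{\CC}{\mathtt{CC}}
\newcommand{\eps}{\bar\varepsilon}
\newcommand{\En}{\mathcal E}
\newcommand{\hw}{\widehat w}
\newcommand{\Nb}{\mathcal N}

\title{\bf Horizon-Free Cost of Local Communication\\
in Networked LQR with Predictions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study linear-quadratic control of $N$ subsystems that communicate over $\kappa$ hops of an undirected graph. The horizon is $T$, disturbances and predictions are bounded by $W$, and each node holds a full-horizon prediction with total squared error at most $\eps$. Couplings are between nearest neighbors, the plant is uniformly stabilizable, and the costs are uniformly positive definite. The regret bound of Wu, Yu and Li for predictive system-level synthesis ($\PS$) multiplies $\eps$ by $T$ and by a squared neighborhood size, and it contains a term that grows with the diameter. We improve it in two steps, stated here for scalar subsystems. Under a localizability condition, which corrects theirs, the same controller has regret $O(N\eps+v\rho^\kappa NTW^2)$, where $\rho<1$ and $v$ is the largest size of a $(\kappa+1)$-hop neighborhood. A controller that relays processed predictions, with one exchange per step, has regret $O(N\eps+\rho^\kappa NW^2)$. This second bound holds on every graph, without localizability, once $\kappa$ exceeds a constant independent of the graph and the horizon. For separable costs, $\eps\le TW^2$ and $N\ge2\kappa+6$, it is worst-case optimal up to a constant factor, with an explicit $\rho$. The factor $v$ in the first bound cannot be dropped: along a sequence of bounded-degree graphs, the regret of $\PS$ per node and step grows exponentially in $\kappa$, even with exact predictions.
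\end{abstract}

\noindent{\small\textbf{\textit{Keywords---}} Networked control, Predictions, System level synthesis, Minimax regret.}

\section{Introduction}

A controller in a large network often has a forecast of its own disturbances and can talk only to nearby nodes. Its loss against the clairvoyant centralized optimum has two sources: the forecasts are wrong, and distant information is missing. Choosing a communication range requires knowing how these losses interact.

Wu, Yu and Li~\cite{wu} address this by extending system-level synthesis (SLS)~\cite{anderson} to predictions. Their main result~\cite[Theorem~5.3]{wu} bounds the dynamic regret of the $\kappa$-localized $\PS$ controller, on graphs of sub-exponential growth, by a constant times
\begin{equation}\label{eq:old}
NT\Big[p(\kappa)^2\big(\eps+W^2\rho_0^\kappa\big)
+\big(p(\operatorname{diam}\mathcal G)-p(\kappa)\big)^2W^2\Big].
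\end{equation}
Here $\rho_0<1$, and $p(\kappa)$ is an upper bound on the size of a $\kappa$-hop neighborhood. The factor $NT$ is explicit in their proof and absorbed by the $O$-notation in their statement. The same three-term trade-off is presented in the recent tutorial~\cite{furieri}.

The bound~\eqref{eq:old} allows prediction errors to be amplified without limit as $\kappa$ grows. Its last term does not decay exponentially in $\kappa$, and on a path with $\kappa\le N/2$ it has order $N^3TW^2$. No lower bound accompanies it. We therefore ask:
\begin{center}
\emph{Which effects of the communication range on the regret are unavoidable,\\
and which belong to a particular controller or to its analysis?}
\end{center}

We give three answers, summarized in Table~\ref{tab}. They concern uniformly stabilizable plants with nearest-neighbor couplings and uniformly positive definite costs (Assumption~\ref{as:model}). In this introduction the subsystems are scalar.

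\begin{enumerate}
\item \textbf{A stronger bound for $\PS$.} If disturbances can be stably contained within $\kappa$ hops (Assumption~\ref{as:loc}), then on every graph the regret is $O(N\eps+v(\kappa+1)\rho^\kappa NTW^2)$, where $v(r)$ is the largest size of a ball of radius $r$ (Theorem~\ref{thm:sls}). The diameter term disappears, and the coefficient of $\eps$ depends on neither $\kappa$ nor $T$. Assumption~\ref{as:loc} differs from the corresponding hypothesis of~\cite{wu}. A change is needed, because under that hypothesis the regret can be exponential in $T$ (Proposition~\ref{prop:nec}).

\item \textbf{A horizon-free cost of locality.} For every graph and every $\kappa$ above a constant threshold, we construct a linear controller with regret $O(N\eps+\rho^\kappa NW^2)$ (Theorem~\ref{thm:relay}). It needs no localizability. It makes one $\kappa$-hop exchange per step and forwards processed predictions during the first $O(1+\kappa^{-1}\log T)$ steps. Without forwarding we obtain $O(N\eps+\rho^\kappa NTW^2)$.

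\item \textbf{Lower bounds.} For separable costs our rate is $\rho=(\sqrt\chi-1)/(\sqrt\chi+1)$, where $\chi$ bounds the condition number of the offline cost. If $\eps\le TW^2$ and $N\ge2\kappa+6$, no $\kappa$-localized controller, linear or not, improves the horizon-free bound by more than a constant factor in the worst case (Corollary~\ref{cor:minimax}). For $\PS$, neither the factor $T$ nor the factor $v(\kappa+1)$ can be removed (Theorems~\ref{thm:lower} and~\ref{thm:blow}).
\end{enumerate}

\begin{table}[t]
\centering\small
\caption{Dynamic regret up to constants, for scalar subsystems and $\eps\le TW^2$.}
\label{tab}
\begin{tabular}{lll}
\toprule
Controller & Regret & Main conditions\\
\midrule
$\PS$, as stated in~\cite{wu} & at most \eqref{eq:old} & sub-exponential growth\\
$\PS$ (Theorem~\ref{thm:sls}) & $\le N\eps+v(\kappa+1)\rho^\kappa NTW^2$ & any graph, localizable\\
No relay (Theorem~\ref{thm:relay}) & $\le N\eps+\rho^\kappa NTW^2$ & any graph, $\kappa\ge\kappa_0$\\
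Relay (Theorem~\ref{thm:relay}) & $\le N\eps+\rho^\kappa NW^2$ & any graph, $\kappa\ge\kappa_0$\\
Any $\kappa$-localized (Theorem~\ref{thm:lower}) & $\ge N\eps+\rho^\kappa NW^2$ & a separable plant on a cycle\\
\bottomrule
\end{tabular}
\end{table}

\subsection*{Related Work}

\textbf{Distributed control of networked systems.}
Shin et al.~\cite{shin} prove near-optimality of truncated LQR gains on graphs of sub-exponential growth, and Zhang et al.~\cite{zhang} treat spatially decaying couplings. Neither uses predictions. Xu, Kar and Qu~\cite{xu} analyze truncated predictive control with a finite preview and strongly convex costs, which are more general than ours. With exact forecasts, the locality term of their regret is exponentially small in $\kappa$ and linear in $T$. Their result assumes sub-exponential growth and a range at least logarithmic in $N$. Lin et al.~\cite{lin} give competitive ratios in terms of preview and range for networked online convex optimization. For centralized control with exact and inexact predictions, see~\cite{yu,li}.

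\textbf{System level synthesis.}
The boundary conditions used to contain a disturbance are studied in~\cite{ywa}. The closest later work is that of Zhou and Matias~\cite{zhou}. Under sub-exponential growth and a local deadbeat condition, they bound the $\mathcal H_2$ loss of localized SLS without predictions, by truncating the centralized response and repairing the residual locally. We use this repair idea. An $\mathcal H_2$ loss is a sum over columns, whereas worst-case regret also depends on how the errors of different columns combine. Theorem~\ref{thm:blow} shows how large this effect can be. It is related in spirit to the failure of operator norm localization on expanders~\cite{chen}.

\textbf{Polynomial approximation.}
Deriving locality of an inverse from polynomial approximation goes back to Demko, Moss and Smith~\cite{demko}. It is applied to graph-structured optimization in~\cite{saz}, and polynomial graph filters are used for SLS in~\cite{yang}. Chebyshev acceleration of network communication appears in~\cite{scaman}. Spreading solver iterations over control steps is the idea behind real-time iteration~\cite{diehl} and receding-horizon gradient methods~\cite{lcl}. We combine these tools with a degree count on the product of the graph and the time axis, which gives the optimal rate with no polynomial loss in $\kappa$.

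\paragraph{Notational conventions.}
The norm $\|\cdot\|$ is Euclidean or induced, $\|\cdot\|_F$ is the Frobenius norm, and $\|z\|_G^2=z^\top Gz$. Subscripts index time and superscripts index nodes. The time blocks of an operator $X$ are $X_{t,k}$. We often use Young's inequality: if $\|X_{t,k}\|\le a_{t-k}$ for all $t,k$, then $\|X\|\le\sum_\tau a_\tau$.

\section{Preliminaries and Problem Setup}

Let $\mathcal G$ be an undirected graph on $N$ nodes with distance $d$. Write $\Nb^r(i)$ for the ball of radius $r$ around $i$, and $v(r)=\max_i|\Nb^r(i)|$. A block matrix has \emph{range} $r$ if its $(i,j)$ block vanishes whenever $d(i,j)>r$. Thus range $-1$ means that the matrix is zero.

Node $i$ has a state of dimension $n_i\ge1$ and an input of dimension $m_i$. Put $n=\sum_in_i$ and $\bar n=\max_in_i$. The dynamics and the cost are
\begin{equation}\label{eq:dyn}
x_{t+1}=Ax_t+Bu_t+w_t,\quad x_0=0,\qquad
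J=\sum_{t=0}^{T-1}\big(\|x_t\|_Q^2+\|u_t\|_R^2\big)+\|x_T\|_{Q_T}^2 .
\end{equation}
The terminal weight $Q_T$ is either $Q$ or the stabilizing solution $P$ of the algebraic Riccati equation.

Stack $x_1,\dots,x_T,u_0,\dots,u_{T-1}$ into $z$, and write $z_t=(x_t,u_t)$ with $x_0=0$ and $u_T=0$. Then~\eqref{eq:dyn} reads $Dz=w$ and $J=\|z\|_G^2$, where $(Dz)_t=x_{t+1}-Ax_t-Bu_t$ and $G$ is block diagonal in time. Let $D_\infty$ and $G_\infty$ be the corresponding operators on square-summable sequences over the infinite horizon, and set $S_\infty=D_\infty G_\infty^{-1}D_\infty^\top$.

\subsection{Assumptions}

\begin{assumption}[Model regularity]\label{as:model}
The matrices $A,B,Q,R$ have range $1$, with $\|A\|,\|B\|\le L$ and $\mu I\preceq Q,R\preceq LI$ for some $\mu>0$. The operator $S_\infty$ is invertible and has condition number at most $\chi$, where $\chi>1$.
\end{assumption}

The infinite-horizon offline cost of $w$ is $w^\top S_\infty^{-1}w$. Hence $\chi$ bounds the ratio between the offline costs of any two disturbances of unit energy.

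The usual $(L,\gamma)$-stabilizability supplies such a $\chi$. Indeed, suppose that $\|K\|\le L$ and $\|(A+BK)^t\|\le L\gamma^t$ for some $\gamma<1$ and some $K$, not necessarily sparse. The closed loop under $K$ is a right inverse of $D_\infty$ with norm at most $L\sqrt{1+L^2}/(1-\gamma)$. Since $\|D_\infty\|\le1+2L$, we may take
\[
\chi=\frac{L^3(1+L^2)(1+2L)^2}{\mu(1-\gamma)^2}.
\]
The sparsity of $Q,R$ and the symmetry of $d$ are not listed as hypotheses in~\cite{wu}, but the proof of spatial decay there uses them. We call the cost \emph{separable} if $Q$ and $R$ have range $0$.

The next assumption is used only for $\PS$. Let $\mathcal X_i$ be the space of states supported on $\Nb^\kappa(i)$, and $\mathcal U_i$ the space of inputs supported on $\Nb^{\kappa+1}(i)$.

\begin{assumption}[Localizability at range $\kappa$]\label{as:loc}
There is $\gamma\in(0,1)$ such that every node $i$ has a linear map $\bar K^i:\mathcal X_i\to\mathcal U_i$ with $\|\bar K^i\|\le L$, $(A+B\bar K^i)\mathcal X_i\subseteq\mathcal X_i$, and $\|(A+B\bar K^i)^t\|\le L\gamma^t$ on $\mathcal X_i$ for all $t\ge0$.
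\end{assumption}

Thus one feedback both contains and stabilizes the local state, whereas \cite[Assumption~2]{wu} imposes separate conditions for the two purposes. Assumption~\ref{as:loc} holds at every range, with $L\ge1$, if $B=I$ (take $\bar K^i=-A$) or if $A=B$, as in the chain experiment of~\cite{wu} (take $\bar K^i=-I$).

Throughout, $C$ and $c$ denote positive constants that depend only on $(L,\mu,\chi)$, and also on $\gamma$ when Assumption~\ref{as:loc} is in force. They never depend on the graph, the dimensions, $T$, $\kappa$, $W$ or $\eps$.

\subsection{Problem Statement}

At time $0$, node $i$ holds predictions $\hw^i_0,\dots,\hw^i_{T-1}$. Put $e=w-\hw$. As in~\cite{wu}, the pair $(w,\hw)$ is admissible if all its entries are at most $W$ in absolute value and $\sum_t\|e_t^i\|^2\le\eps$ for every $i$. With $J^\star$ the offline optimal cost, the \emph{dynamic regret} is
\[
\DR(\pi)=\sup_{(w,\hw)\text{ admissible}}\big(J(\pi)-J^\star\big).
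\]
We write $\En=\min\{N\eps,\,nTW^2\}$, so that $\|e\|^2\le4\En$.

Controllers are deterministic, may be nonlinear, and are designed offline from the model. We distinguish three classes.
\begin{itemize}
\item A controller is \emph{causal} if $u_t$ is a function of $\hw$ and $w_0,\dots,w_{t-1}$.
\item It is \emph{$\kappa$-localized} if at each time $t$ every node $i$ sends one message to $\Nb^\kappa(i)$, receives the messages sent to it, and then chooses $u^i_t$. A node knows only its own predictions, its own states up to time $t$, and the messages it has received.
\item A causal controller is \emph{$r$-confined} if, in closed loop, $u^i_t$ depends only on disturbances and predictions at nodes of $\Nb^r(i)$.
\end{itemize}
The second notion is that of~\cite[Section~2.1]{wu} with the timing made explicit. It lets a node send a function of its neighbors' predictions, as the internal signals of $\PS$ also do. The third notion describes the restriction that SLS locality constraints place on the closed loop.

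\section{Centralized Predictive Responses}

\subsection{The Offline and Causal Maps}

The offline optimal trajectory is $\Psi w$, where $\Psi=G^{-1}D^\top(DG^{-1}D^\top)^{-1}$. Starting from $P_T=Q_T$, define the Riccati recursion
\begin{gather*}
V_t=R+B^\top P_{t+1}B,\qquad K_t=-V_t^{-1}B^\top P_{t+1}A,\qquad F_t=A+BK_t,\\
P_t=Q+K_t^\top RK_t+F_t^\top P_{t+1}F_t .
\end{gather*}
The offline optimal input at state $x_t$ has the form $K_tx_t+\sum_{k\ge t}M_{t,k}w_k$, with $M_{t,t}=-V_t^{-1}B^\top P_{t+1}$; see~\cite{yu}. In particular $K_t=M_{t,t}A$. We set $M_{t,k}=0$ for $k<t$.

Every $z$ with $Dz=w$ satisfies the standard identities
\begin{equation}\label{eq:regid}
J-J^\star=\|z-\Psi w\|_G^2
=\sum_{t=0}^{T-1}\Big\|u_t-K_tx_t-\sum_{k\ge t}M_{t,k}w_k\Big\|_{V_t}^2 .
\end{equation}
The first holds because $\Psi w$ is $G$-orthogonal to $\ker D$. The second follows by completing the square in $u_t$ in the offline Bellman equation and telescoping (cf.~\cite{li}).

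Let $\Phi$ map disturbances to trajectories under $u_t=K_tx_t$. The centralized predictive controller $\CC$ applies $u_t=K_tx_t+\sum_kM_{t,k}\hw_k$. By superposition, its trajectory is
\begin{equation}\label{eq:cc}
z^\circ=\Psi\hw+\Phi e .
\end{equation}

\subsection{Local Approximation}

An operator has \emph{space-time range} $s$ if its block from $(j,k)$ to $(i,t)$ vanishes whenever $d(i,j)+|t-k|>s$.

\begin{lemma}[Local approximation]\label{lem:approx}
Under Assumption~\ref{as:model}, there is $\rho=q^2\in(0,1)$, with $q>0$, for which the following hold.
\begin{enumerate}
\item[(a)] For every integer $s$ there is $\Psi^{[s]}$ of space-time range $s$ with $\|\Psi-\Psi^{[s]}\|\le Cq^s$.
\item[(b)] For $X\in\{\Psi,\Phi,M\}$ and every integer $r\ge-1$, there is $X^{(r)}$ whose time blocks have range $r$ and satisfy
\[
\|X_{t,k}-X^{(r)}_{t,k}\|\le Cq^{\,r+|t-k|}.
\]
Moreover, $\Phi^{(r)}_{t,k}=0$ for $t\le k$.
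\end{enumerate}
In general, $\rho$ can be chosen as a function of $(L,\mu,\chi)$. For separable costs we can and do take
\begin{equation}\label{eq:rho}
\rho=\frac{\sqrt\chi-1}{\sqrt\chi+1}.
\end{equation}
\end{lemma}

The proof is in Appendix~\ref{app:approx}, and we keep this $\rho$ and $q$ from now on. The approximants come from polynomials, so no count of nodes enters the bounds. Part~(b) gives $\|X-X^{(r)}\|\le Cq^r$. Its case $r=-1$ gives $\|X_{t,k}\|\le Cq^{|t-k|}$ and $\|X\|\le C$.

Since $z^\circ-\Psi w=(\Phi-\Psi)e$, identity~\eqref{eq:regid} and the triangle inequality yield
\begin{equation}\label{eq:compare}
\DR(\CC)\le C\En,\qquad
\big|\sqrt{\DR(\pi)}-\sqrt{\DR(\CC)}\big|\le C\sup_{(w,\hw)}\|z(\pi)-z^\circ\| .
\end{equation}

\section{Distributed and Localized Controllers}

\subsection{The $\PS$ Controller}

Let $\mathcal Z_i$ be the space of sequences $z$ with $x_t\in\mathcal X_i$ and $u_t\in\mathcal U_i$ for all $t$. For an impulse $w$ at node $i$ and time $k$, define
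\begin{align*}
\Psi_\kappa w&=\operatorname{argmin}\{\|z\|_G: z\in\mathcal Z_i,\ Dz=w\},\\
\Phi_\kappa w&=\operatorname{argmin}\{\|z\|_G: z\in\mathcal Z_i,\ Dz=w,\ z_t=0\text{ for }t\le k\},
\end{align*}
and extend both maps linearly. Up to a shift of the disturbance index, these are the non-causal and causal subproblems of~\cite[Algorithm~1]{wu}. We use the same terminal weight in the synthesis as in the cost, and impose locality at the terminal time as well.

The controller $\PS_\kappa$ responds to $w$ through $\Phi_\kappa$ and to $\hw$ through $\Psi_\kappa-\Phi_\kappa$ \cite[Proposition~2]{wu}. Its trajectory is therefore
\begin{equation}\label{eq:slsloop}
z=\Psi_\kappa\hw+\Phi_\kappa e ,
\end{equation}
and it is $(\kappa+1)$-confined.

\subsection{The Relay Controller}

Put $\widetilde K_t=M^{(\kappa-1)}_{t,t}A$. This gain has range $\kappa$, and $\|\widetilde K_t-K_t\|\le Cq^\kappa$. We define controllers $\pi_{\kappa,h}$, where $h\ge1$ is the number of steps in which predictions are communicated.

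For $h=1$, nodes send only their own predictions and states, and apply
\begin{equation}\label{eq:direct}
u_t=\widetilde K_tx_t+\sum_kM^{(\kappa)}_{t,k}\hw_k .
\end{equation}
For $h\ge2$, they track a plan $\widehat z_t=(\widehat x_t,\widehat u_t)$ that is refined while the plant runs:
\begin{equation}\label{eq:relay}
u_t=\widehat u_t+\widetilde K_t(x_t-\widehat x_t),\qquad
\widehat z_t=
\begin{cases}
(\Psi^{(\kappa)}\hw)_t,&t\in\{0,1\},\\
(\Psi^{[\kappa\min\{t,h\}]}\hw)_t,&t\ge2 .
\end{cases}
\end{equation}
The error of the plan decreases geometrically until time $h$. The inexact gain $\widetilde K_t$ acts only on the deviation from the plan, so it does not create a persistent loss when predictions are accurate.

\begin{lemma}[Implementation]\label{lem:impl}
Under Assumption~\ref{as:model}, $\pi_{\kappa,h}$ is $\kappa$-localized for all $\kappa,h\ge1$. Node $i$ sends $O((n_i+m_i)(T+h\kappa))$ real numbers in each of the first $h$ steps, and $n_i$ real numbers in each later step.
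\end{lemma}

The proof is in Appendix~\ref{app:approx}.

\section{Performance Analysis}

\subsection{Decaying Property}

The decay theorem in~\cite{wu} bounds the error of individual responses. Worst-case regret calls for a bound on the whole operator.

\begin{theorem}[Decay in operator norm]\label{thm:decay}
Let $\kappa\ge1$. Under Assumptions~\ref{as:model} and~\ref{as:loc},
\[
\|\Psi_\kappa-\Psi\|^2+\|\Phi_\kappa-\Phi\|^2\le C\,v(\kappa+1)\,\rho^\kappa .
\]
\end{theorem}

We prove this in Appendix~\ref{app:decay}.

\subsection{Regret Bounds}

\begin{theorem}[Regret of $\PS$]\label{thm:sls}
Let $\kappa\ge1$. Under Assumptions~\ref{as:model} and~\ref{as:loc},
\[
\DR(\PS_\kappa)\le C\big(\En+v(\kappa+1)\,\rho^\kappa\,nTW^2\big).
\]
More precisely,
$\big|\sqrt{\DR(\PS_\kappa)}-\sqrt{\DR(\CC)}\big|\le CW\sqrt{v(\kappa+1)\rho^\kappa nT}$.
\end{theorem}

\begin{proof}
By~\eqref{eq:cc} and~\eqref{eq:slsloop}, $z-z^\circ=(\Psi_\kappa-\Psi)\hw+(\Phi_\kappa-\Phi)e$. Also $\|\hw\|+\|e\|\le3W\sqrt{nT}$. Now apply Theorem~\ref{thm:decay} and~\eqref{eq:compare}.
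\end{proof}

Our main theorem removes the volume factor, the factor $T$ and Assumption~\ref{as:loc}.

\begin{theorem}[Horizon-free cost of locality]\label{thm:relay}
Under Assumption~\ref{as:model}, there is $\kappa_0\ge1$, depending only on $(L,\mu,\chi)$, such that for all $\kappa\ge\kappa_0$ and $h\ge1$,
\[
\DR(\pi_{\kappa,h})\le C\big(\En+nW^2(\rho^\kappa+T\rho^{h\kappa})\big).
\]
In particular, for $h^\star=1+\lceil\log T/(\kappa\log(1/\rho))\rceil$,
\begin{equation}\label{eq:main}
\DR(\pi_{\kappa,h^\star})\le C\big(\En+\rho^\kappa nW^2\big)\le C\big(N\eps+\rho^\kappa nW^2\big).
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:relay}. The last bound in~\eqref{eq:main} can depend on the horizon only through the error budget $\eps$. With exact predictions, the regret is bounded uniformly in $T$ at a fixed range.

\subsection{Lower Bounds}

\begin{theorem}[Lower bounds]\label{thm:lower}
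\leavevmode
\begin{enumerate}
\item[(a)] For every plant satisfying Assumption~\ref{as:model} and every causal controller $\pi$,
\[
\DR(\pi)\ge c\,\frac{\|B\|_F^2}{n\bar n}\,\En .
\]
\item[(b)] Let $\chi>1$, $\kappa\ge0$ and $N\ge2\kappa+6$, and let $\rho$ be given by~\eqref{eq:rho}. There is a plant on the $N$-cycle, depending only on $N$ and $\chi$, with the following properties. It has scalar subsystems and a separable cost. It satisfies Assumption~\ref{as:model} with $(L,\mu)=(\sqrt\chi,1)$ and Assumption~\ref{as:loc} at every range. Finally,
\begin{align*}
\DR(\pi)&\ge c\,(\En+\rho^\kappa NW^2)&&\text{for every $\kappa$-localized $\pi$},\\
\DR(\pi)&\ge c\,(\En+\rho^\kappa NTW^2)&&\text{for every $\kappa$-confined $\pi$}.
\end{align*}
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:lower}. Applied at range $\kappa+1$, the last inequality shows that the factor $T$ and the base $\rho$ in Theorem~\ref{thm:sls} cannot be improved for separable costs. Combining the other inequality in~(b) with~\eqref{eq:main} determines the minimax regret.

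\begin{corollary}[Minimax regret]\label{cor:minimax}
Fix $\chi>1$, $L\ge\sqrt\chi$ and $0<\mu\le1$. Let $\mathcal P_N$ consist of all $N$-node graphs and plants with scalar subsystems and separable costs that satisfy Assumption~\ref{as:model}. For $\kappa\ge\kappa_0$, $N\ge2\kappa+6$, and all $T,W,\eps$,
\[
\sup_{\mathcal P_N}\ \inf_{\pi\ \kappa\text{-localized}}\DR(\pi)
=\Theta\left(N\min\{\eps,TW^2\}+NW^2\Big(\frac{\sqrt\chi-1}{\sqrt\chi+1}\Big)^{\kappa}\right),
\]
with constants depending only on $(L,\mu,\chi)$.
\end{corollary}

Graph growth does not enter this formula. It does affect $\PS$.

\begin{theorem}[The volume factor is needed]\label{thm:blow}
Let $s\ge1$ be an integer and let $\kappa\ge2$ be even. There is a graph with $N=(3\kappa+2)2^{s\kappa/2}$ nodes and degree at most $2^{s+1}$, carrying a plant with scalar subsystems, $\|A\|=1$ and $B=Q=R=Q_T=I$, such that the following hold. Assumption~\ref{as:model} holds with $(L,\mu,\chi)=(1,1,5)$, and Assumption~\ref{as:loc} holds at every range with $\gamma=1/2$. For all $T\ge2\kappa+2$ and $\eps\ge0$,
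\[
\frac{\DR(\PS_\kappa)}{NTW^2}\ \ge\ \frac{2^{s\kappa/2}}{16(3\kappa+2)\,9^{\kappa+2}}
\ \ge\ \frac{v(\kappa+1)}{16(3\kappa+2)^2\,9^{\kappa+2}} .
\]
\end{theorem}

The construction is in Appendix~\ref{app:blow}. Fixing $\kappa$ and letting $s\to\infty$ shows that $v(\kappa+1)$ in Theorem~\ref{thm:sls} cannot be replaced by a sublinear function of it. Taking $s=8$ gives graphs of degree at most $512$, one for each even $\kappa$, on which the normalized regret is at least $c\,(16/9)^\kappa/\kappa$ with exact predictions. On the same instances, the regret of the relay controller with exact predictions is at most $C\rho^\kappa NW^2$ for $\kappa\ge\kappa_0$.

The remaining hypotheses of the two upper bounds cannot simply be dropped either.

\begin{proposition}[Role of the hypotheses]\label{prop:nec}
\leavevmode
\begin{enumerate}
\item[(a)] For every $\kappa\ge1$ there is a plant on a path that satisfies Assumption~\ref{as:model} and the hypotheses of~\cite[Theorem~5.3]{wu}, and for which $\DR(\PS_\kappa)=\Omega(4^TW^2)$ as $T\to\infty$, even with $\eps=0$.
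\item[(b)] For every $\kappa\ge1$ there are plants on paths with $N=2(\kappa+1)T+1$ nodes, satisfying Assumption~\ref{as:model} with constants independent of $T$, on which every $\kappa$-localized controller has regret exponential in $T$ when $\eps=W^2>0$.
\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{app:nec}. By~(a), the bound~\eqref{eq:old} also needs an additional hypothesis if its constants are to be independent of $T$. By~(b), the threshold $\kappa_0$ must depend on the conditioning of the plant.

\subsection{Communication and Performance Trade-off}

Let $\DR^{\rm cen}$ be the infimum of the regret over all causal controllers for a given plant, with no communication constraint.

\begin{corollary}[Sufficient range]\label{cor:range}
Suppose that Assumption~\ref{as:model} holds, that $\|B\|_F^2\ge\beta n$ for some $\beta>0$, and that $0<\eps\le TW^2$. Each of the following controllers has regret at most $C\bar n^2\beta^{-1}\DR^{\rm cen}$:
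\begin{enumerate}
\item[(a)] $\PS_\kappa$, for every $\kappa\ge1$ at which Assumption~\ref{as:loc} holds and $v(\kappa+1)\rho^\kappa\le\eps/(TW^2)$;
\item[(b)] $\pi_{\kappa,h^\star}$, for every $\kappa\ge\kappa_0$ with $\rho^\kappa\le\eps/W^2$.
\end{enumerate}
\end{corollary}

\begin{proof}
Here $\En=N\eps$ and $n\le\bar nN$. Theorems~\ref{thm:sls} and~\ref{thm:relay} bound both regrets by $C\bar nN\eps$. Theorem~\ref{thm:lower}(a) gives $\DR^{\rm cen}\ge c\beta N\eps/\bar n$.
\end{proof}

Under sub-exponential growth, the inequality in~(a) holds for all $\kappa$ beyond a threshold of order $1+\log(TW^2/\eps)$. The experiments in~\cite{wu} show that the regret of $\PS$ need not be monotone in $\kappa$. For uniformly localizable plants as in Corollary~\ref{cor:range}, this effect costs at most a constant factor beyond the threshold. For the relay controller, the constant range $\kappa_0$ suffices as soon as $\eps\ge W^2$.

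\section{Conclusion and Future Directions}

Under Assumption~\ref{as:model} and above a constant range, prediction error and locality contribute separate terms to the achievable regret, and the locality term need not grow with the horizon. For scalar subsystems with separable costs, both terms are of optimal worst-case order. Confining the closed-loop responses can cost a factor $T$ in the locality term, and optimizing them column by column can cost a further volume factor.

Three questions remain. We have not identified the optimal rate for non-separable costs. Our bounds for $\PS$ on cycles differ by a factor of order $\kappa$ in the locality term. Finally, the relay controller uses predictions for the whole horizon at time $0$, and the trade-off under a finite preview or a bit-rate limit is open.

\appendix

\section{Proofs of Lemmas~\ref{lem:approx} and~\ref{lem:impl}}\label{app:approx}

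We first record some uniform bounds. The first diagonal block of $S_\infty$ is $Q^{-1}+BR^{-1}B^\top\succeq L^{-1}I$. Hence $\|S_\infty\|\ge1/L$ and $\|S_\infty^{-1}\|\le L\chi$.

An initial state $\xi$ has the same effect on later states as a known first disturbance $A\xi$. So every initial state has finite optimal cost, $(A,B)$ is stabilizable, and $P=Q+A^\top(S_\infty^{-1})_{0,0}A$. For either terminal weight, it follows that
\begin{equation}\label{eq:ric}
\mu I\preceq P_t\preceq P\preceq CI,\qquad \mu I\preceq V_t\preceq CI,\qquad \|K_t\|\le C .
\end{equation}
In particular, $\|\cdot\|_G$ and $\|\cdot\|$ are uniformly equivalent.

\subsection{Proof of Lemma~\ref{lem:approx}}

\paragraph{Step 1: A nearest-neighbor representation.}
If $Q_T=P$, then $\Psi$ is obtained by extending $w$ by zero, applying the infinite-horizon offline map, and restricting the result. In that case we carry out Steps~1 and~2 on the infinite horizon and restrict at the end. If $Q_T=Q$, then $DG^{-1}D^\top$ is a principal submatrix of $S_\infty$. In both cases we may therefore assume that all blocks of $G$ are $Q$ or $R$, and that $S=DG^{-1}D^\top$ has condition number at most $\chi$ with $\|S^{-1}\|\le L\chi$.

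Give $x^i_t$, $u^i_t$ and $w^i_t$ the label $(i,t)$. Then $D$ and $G$ have space-time range $1$. Indeed, $A,B,Q,R$ do not shift time, and the term $x_{t+1}$ in $(Dz)_t$ does not change the node. We claim that
\begin{equation}\label{eq:rep}
\Psi=UH^\top(HH^\top)^{-1}U',
\end{equation}
where $H$ has space-time range $1$, the operators $U,U'$ have space-time range $0$ and norm at most $C$, and the spectrum of $HH^\top$ lies in an interval $[a,\chi'a]$ with $a\ge c$.

For separable costs, take $H=DG^{-1/2}$, $U=G^{-1/2}$ and $U'=I$. Then $HH^\top=S$ and $\chi'=\chi$. In general, take $U=[\,I\ \ 0\,]$, $U'=[\,0\ \ I\,]^\top$ and
\[
H=\begin{bmatrix}G&D^\top\\D&0\end{bmatrix},\qquad\text{so that}\qquad
H^{-1}=\begin{bmatrix}G^{-1}-\Psi DG^{-1}&\Psi\\ \Psi^\top&-S^{-1}\end{bmatrix}.
\]
Both matrices have norm at most $C$, so we can choose $\chi'>1$ depending only on $(L,\mu,\chi)$. This proves the claim. Set $\rho=(\sqrt{\chi'}-1)/(\sqrt{\chi'}+1)$.

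\paragraph{Step 2: Part (a).}
Let $\mathsf T_j$ be the Chebyshev polynomial of degree $j$. Put $\sigma=(\chi'+1)/(\chi'-1)$ and $\alpha=2/(a+\chi'a)$, and define
\[
f_j(\lambda)=\frac{\mathsf T_j(\sigma(1-\alpha\lambda))}{\mathsf T_j(\sigma)},\qquad
g_j(\lambda)=\frac{1-f_j(\lambda)}{\lambda}.
\]
Then $g_0=0$, and $g_j$ is a polynomial of degree $j-1$ for $j\ge1$. Since $\mathsf T_j(\sigma)=(\rho^j+\rho^{-j})/2$, we have $|f_j|\le2\rho^j$ on $[a,\chi'a]$. For $j=\max\{0,\lceil s/2\rceil\}$, put
\[
\Psi^{[s]}=UH^\top g_j(HH^\top)U' .
\]
This operator is zero if $s\le0$, and otherwise has space-time range $2j-1\le s$. By~\eqref{eq:rep} and the spectral theorem,
\[
\|\Psi-\Psi^{[s]}\|\le C\max_{a\le\lambda\le\chi'a}\lambda^{-1/2}|f_j(\lambda)|\le C\rho^j\le Cq^s .
\]

\paragraph{Step 3: Part (b).}
Choose the degree separately for each time block:
\[
\Psi^{(r)}_{t,k}=\Psi^{[r+|t-k|]}_{t,k}.
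\]
This block has range $r$, and its error is at most $Cq^{r+|t-k|}$ by~(a).

The same construction applies, with the same constants, to the offline map ${}^\tau\Psi$ of the problem started at time $\tau$ from $x_\tau=0$. For $k\ge t$, the gain $M_{t,k}$ is the input part of $({}^t\Psi)_{t,k}$. This proves the claim for $M$.

Finally, consider the response of $\Phi$ to an impulse $w_k=\xi$. It vanishes up to time $k$ and has $x_{k+1}=\xi$. If $k<T-1$, its remaining entries are those of $({}^{k+1}\Psi)_{\cdot,k+1}A\xi$. For $r\ge0$, keep $x_{k+1}=\xi$ and replace ${}^{k+1}\Psi$ by its approximant of range $r-1$. The resulting blocks have range $r$, and their error is at most $Cq^{r-1+|t-k-1|}\le Cq^{-2}q^{r+|t-k|}$. The same description gives $\|\Phi_{t,k}\|\le Cq^{|t-k|}$, which is the case $r=-1$. \qed

\subsection{Proof of Lemma~\ref{lem:impl}}

The case $h=1$ is immediate from~\eqref{eq:direct}. Let $h\ge2$, $\zeta=U'\hw$ and $y_j=H^\top g_j(HH^\top)\zeta$. The Chebyshev recurrence gives $y_0=0$, $y_1=\alpha H^\top\zeta$, and
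\[
y_{j+1}=\omega_j\big(y_j+\alpha H^\top(\zeta-Hy_j)\big)+(1-\omega_j)y_{j-1},
\qquad \omega_j=\frac{2\sigma\mathsf T_j(\sigma)}{\mathsf T_{j+1}(\sigma)} .
\]
Thus $\Psi^{[s]}\hw=Uy_{\lceil s/2\rceil}$ is available after $s$ multiplications by $H$ or $H^\top$. The computation stores at most four sequences, namely $\zeta$, two iterates and the residual $\zeta-Hy_j$. After $s$ multiplications they vanish beyond time $T+s$.

Each multiplication involves nearest neighbors only. So a node that receives the stored components of its $\kappa$-hop neighbors can advance its own components by $\kappa$ multiplications. The nodes do this at times $0,\dots,h-1$, and the message at time $0$ is just $\hw^i$.

After the exchange at time $0$, node $i$ can compute $\widehat z^i_0$ and $\widehat z^i_1$, because $\Psi^{(\kappa)}$ has range $\kappa$. It applies $u_0^i=\widehat u_0^i$, since $x_0=\widehat x_0=0$. Before the exchange at time $t\ge2$, it has completed $\kappa\min\{t,h\}$ multiplications and so knows $\widehat z^i_t$. At every time $t\ge1$ it includes $x^i_t-\widehat x^i_t$ in its message. Since $\widetilde K_t$ has range $\kappa$, this suffices to evaluate~\eqref{eq:relay}. \qed

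\section{Proof of Theorem~\ref{thm:decay}}\label{app:decay}

Fix a node $i$. For a disturbance sequence $b$ with values in $\mathcal X_i$, let $\Gamma_ib$ be the trajectory under the feedback $\bar K^i$. By Assumption~\ref{as:loc},
\[
\Gamma_ib\in\mathcal Z_i,\qquad D\Gamma_ib=b,\qquad
\|(\Gamma_ib)_t\|\le C\sum_{k<t}\gamma^{t-k}\|b_k\| .
\]
Let $X\in\{\Psi,\Phi\}$, and let $w$ be supported at node $i$. The residual
\[
b=w-DX^{(\kappa-1)}w=D(X-X^{(\kappa-1)})w
\]
takes values in $\mathcal X_i$. Hence $z'=X^{(\kappa-1)}w+\Gamma_ib$ lies in $\mathcal Z_i$ and satisfies $Dz'=w$. Moreover,
\begin{equation}\label{eq:cand}
z'-Xw=-(X-X^{(\kappa-1)})w+\Gamma_ib .
\end{equation}

\paragraph{Step 1: The non-causal response of one node.}
The minimum-norm solution of $Dz=w$ in the subspace $\mathcal Z_i$ is linear in $w$. Therefore $\Psi_\kappa w$ is this solution for every sequence $w$ supported at $i$, and not only for impulses. By~\eqref{eq:regid}, it also minimizes $\|z-\Psi w\|_G$ over the same set. Comparing it with $z'$ for $X=\Psi$, and using~\eqref{eq:cand} and Lemma~\ref{lem:approx}, we get
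\begin{equation}\label{eq:colpsi}
\|(\Psi_\kappa-\Psi)w\|\le C\|z'-\Psi w\|\le Cq^\kappa\|w\| .
\end{equation}

\paragraph{Step 2: The local causal problem.}
For $x\in\mathcal X_i$, let $\mathcal J_s(x)$ be the least disturbance-free cost from $x_s=x$ to time $T$, with states in $\mathcal X_i$ and inputs in $\mathcal U_i$. This is a feasible, strictly convex quadratic program whose constraints depend linearly on $x$. So $\mathcal J_s$ is a quadratic form, and the first optimal input is a linear function $K^i_sx$. Put $F^i_s=A+BK^i_s$, which maps $\mathcal X_i$ to itself.

Comparison with the unconstrained problem and with the feedback $\bar K^i$ gives
\begin{equation}\label{eq:localval}
\mu\|x\|^2\le\|x\|_{P_s}^2\le\mathcal J_s(x)\le C\|x\|^2 .
\end{equation}
The Bellman equation gives
\[
\mathcal J_{s+1}(F^i_sx)\le\mathcal J_s(x)-\mu\|x\|^2-\mu\|K^i_sx\|^2 .
\]
It follows that $\|K^i_s\|\le C$, and that $\|F^i_{t-1}\cdots F^i_s\|\le C\theta^{t-s}$ on $\mathcal X_i$ for a constant $\theta<1$. We enlarge $\theta$ so that also $\theta>\max\{q,\gamma\}$.

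\paragraph{Step 3: The causal response of one node.}
Let $w$ be an impulse of unit norm at node $i$ and time $k$, and let $z'=(x',u')$ be the candidate for $X=\Phi$. Since $\Phi^{(\kappa-1)}_{t,k}=0$ for $t\le k$, we have $b_t=0$ for $t<k$. Hence $z'_t=0$ for $t\le k$, and $x'_{k+1}=w_k$. Lemma~\ref{lem:approx} gives $\|b_t\|\le Cq^{\kappa+t-k}$ for $t\ge k$. By~\eqref{eq:cand},
\begin{equation}\label{eq:canderr}
\|z'_t-(\Phi w)_t\|\le Cq^\kappa\theta^{t-k}\qquad(t>k).
\end{equation}
The trajectory $\Phi w$ satisfies $u_t=K_tx_t$, so also $\|u'_t-K_tx'_t\|\le Cq^\kappa\theta^{t-k}$.

For $k<s<T$, let $J'_s$ be the cost of $z'$ from time $s$ onward, and put $\nu_s=u'_s-K^i_sx'_s$. Consider the quadratic
\[
u\mapsto\|x'_s\|_Q^2+\|u\|_R^2+\mathcal J_{s+1}(Ax'_s+Bu)
\]
on the affine set $\{u\in\mathcal U_i:Ax'_s+Bu\in\mathcal X_i\}$. Its minimum is $\mathcal J_s(x_s')$, attained at $K^i_sx'_s$, and its value at $u'_s$ is at most $J'_s$. Since $R\succeq\mu I$, this gives the first inequality in
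\[
\mu\|\nu_s\|^2\le J'_s-\mathcal J_s(x'_s)\le J'_s-\|x'_s\|_{P_s}^2
=\sum_{t=s}^{T-1}\|u'_t-K_tx'_t\|_{V_t}^2\le Cq^{2\kappa}\theta^{2(s-k)} .
\]
The second inequality is~\eqref{eq:localval}, and the equality is the Riccati completion of squares.

The trajectory $\Phi_\kappa w$ starts from $x_{k+1}=w_k$ and follows the feedback $K^i_s$. So the state part $\delta$ of $z'-\Phi_\kappa w$ satisfies
\[
\delta_{k+1}=0,\qquad \delta_{s+1}=F^i_s\delta_s+B\nu_s,
\]
and its input part is $K^i_s\delta_s+\nu_s$. Here $B\nu_s=x'_{s+1}-F^i_sx'_s\in\mathcal X_i$, so the product bound of Step~2 applies. Together with~\eqref{eq:canderr}, it yields
\[
\|((\Phi_\kappa-\Phi)w)_t\|\le Cq^\kappa(t-k+1)\theta^{t-k}\qquad(t>k),
\]
and the left side vanishes for $t\le k$. These bounds are summable in $t-k$. By Young's inequality, every sequence $w$ supported at $i$ satisfies
\begin{equation}\label{eq:colphi}
\|(\Phi_\kappa-\Phi)w\|\le Cq^\kappa\|w\| .
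\end{equation}

\paragraph{Step 4: Summing over nodes.}
Let $X\in\{\Psi,\Phi\}$ and $\Delta=X_\kappa-X^{(\kappa-1)}$. Write an arbitrary $w$ as $\sum_iw^i$, with $w^i$ supported at node $i$. By~\eqref{eq:colpsi}, \eqref{eq:colphi} and Lemma~\ref{lem:approx}, $\|\Delta w^i\|\le Cq^\kappa\|w^i\|$.

Each $\Delta w^i$ is supported on $\Nb^{\kappa+1}(i)$, and each node lies in at most $v(\kappa+1)$ of these balls. The Cauchy--Schwarz inequality at each node gives
\[
\|\Delta w\|^2\le v(\kappa+1)\sum_i\|\Delta w^i\|^2\le Cv(\kappa+1)\rho^\kappa\|w\|^2 .
\]
Combining this with $\|X-X^{(\kappa-1)}\|\le Cq^\kappa$ completes the proof. \qed

\section{Proof of Theorem~\ref{thm:relay}}\label{app:relay}

\paragraph{Step 1: Stability.}
The Riccati recursion gives $\|F_tx\|_{P_{t+1}}^2\le\|x\|_{P_t}^2-\mu\|x\|^2$. By~\eqref{eq:ric}, there is a constant $\theta_0<1$ with $\|F_tx\|_{P_{t+1}}\le\theta_0\|x\|_{P_t}$. Hence
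\[
\|(A+B\widetilde K_t)x\|_{P_{t+1}}\le(\theta_0+Cq^\kappa)\|x\|_{P_t}.
\]
Choose $\kappa_0\ge1$ so that this factor is at most $(1+\theta_0)/2$ for all $\kappa\ge\kappa_0$.

Fix an admissible pair, let $z$ be the trajectory of $\pi_{\kappa,h}$, and put
\[
\delta_t=x_t-x^\circ_t,\qquad \nu_t=u_t-u^\circ_t-\widetilde K_t\delta_t .
\]
Then $\delta_0=0$ and $\delta_{t+1}=(A+B\widetilde K_t)\delta_t+B\nu_t$. The contraction above and Young's inequality give
\begin{equation}\label{eq:iss}
\|z-z^\circ\|\le C\|\nu\| .
\end{equation}

\paragraph{Step 2: The case $h=1$.}
By~\eqref{eq:direct},
\[
\nu_t=(\widetilde K_t-K_t)x^\circ_t+\big((M^{(\kappa)}-M)\hw\big)_t .
\]
Both $\|z^\circ\|$ and $\|\hw\|$ are at most $CW\sqrt{nT}$. Hence $\|\nu\|^2\le C\rho^\kappa nTW^2$, and the claim follows from~\eqref{eq:iss} and~\eqref{eq:compare}.

\paragraph{Step 3: The error of the plan for $h\ge2$.}
Let $\bar z=(\bar x,\bar u)=\Psi\hw$, and recall that $\|\hw_k\|\le W\sqrt n$. For $t\in\{0,1\}$, Lemma~\ref{lem:approx}(b) gives
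\[
\|\widehat z_t-\bar z_t\|\le CW\sqrt n\sum_kq^{\kappa+|t-k|}\le CW\sqrt n\,q^\kappa .
\]

For $2\le t<h$, put $s=\kappa t$. The $(t,k)$ block of $\Psi-\Psi^{[s]}$ has norm at most $Cq^{\max\{s,|t-k|\}}$. For $|t-k|\le s$ this is Lemma~\ref{lem:approx}(a), and for $|t-k|>s$ the block equals $\Psi_{t,k}$. Summing over $k$,
\[
\|\widehat z_t-\bar z_t\|\le CW\sqrt n\,(s+1)q^s\le CW\sqrt n\,q^{\kappa t/2}.
\]
The squares of these bounds sum to at most $CnW^2\sum_{t\ge2}q^{\kappa t}\le CnW^2\rho^\kappa$.

The times $t\ge h$ together contribute at most $\|(\Psi-\Psi^{[h\kappa]})\hw\|^2\le C\rho^{h\kappa}nTW^2$. Altogether,
\begin{equation}\label{eq:plan}
\sum_{t<T}\|\widehat z_t-\bar z_t\|^2\le CnW^2(\rho^\kappa+T\rho^{h\kappa}).
\end{equation}

\paragraph{Step 4: Conclusion.}
By~\eqref{eq:cc}, $z^\circ-\bar z=\Phi e$, and so $u^\circ_t=\bar u_t+K_t(x^\circ_t-\bar x_t)$. Substituting this and~\eqref{eq:relay} into the definition of $\nu_t$ gives
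\[
\nu_t=(\widehat u_t-\bar u_t)-\widetilde K_t(\widehat x_t-\bar x_t)+(\widetilde K_t-K_t)(x^\circ_t-\bar x_t).
\]
Since $\|\Phi e\|^2\le C\En$, the bound~\eqref{eq:plan} implies
\[
\|\nu\|^2\le C\rho^\kappa\En+CnW^2(\rho^\kappa+T\rho^{h\kappa}).
\]
Now apply~\eqref{eq:iss} and~\eqref{eq:compare}. For $h=h^\star$ we have $T\rho^{h\kappa}\le\rho^\kappa$, which gives~\eqref{eq:main}. \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\paragraph{Part (a).}
Take $\hw=0$, and let the entries of $w$ be independent and uniform on $\{\pm\sigma\}$, where $\sigma^2=\En/(n\bar nT)$. Then $\sigma\le W$ and $n_iT\sigma^2\le\En/n\le\eps$, so every realization is admissible.

The vector $u_t-K_tx_t$ is independent of $w_t,\dots,w_{T-1}$, and these have mean zero. Therefore the $t$th term of~\eqref{eq:regid} has expectation at least
\[
\sigma^2\operatorname{tr}\big(M_{t,t}^\top V_tM_{t,t}\big)
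=\sigma^2\|V_t^{-1/2}B^\top P_{t+1}\|_F^2\ge c\,\sigma^2\|B\|_F^2,
\]
by~\eqref{eq:ric}. Sum over $t$, and bound the expectation by the supremum.

\paragraph{Part (b).}
Let $Z$ be the cyclic shift on $\mathbb R^N$, and take
\[
A=0,\qquad Q=R=I,\qquad B=b(Z-Z^{-1}),\qquad b=\frac{\sqrt{\chi-1}}2=\frac{q}{1-\rho}.
\]
The operator $S_\infty$ is block diagonal in time with blocks $I+BB^\top$, whose spectrum lies in $[1,\chi]$. So Assumption~\ref{as:model} holds with the stated constants. Assumption~\ref{as:loc} holds with $\bar K^i=0$.

For this plant, $P_t=I$, $K_t=0$, $V_t\succeq I$, and $M_{t,k}=0$ for $k\ne t$. Since $B^\top=-B$, we have $M_{t,t}=M_0\coloneqq B(I+BB^\top)^{-1}$. The factorization
\[
I+BB^\top=(1-\rho)^{-2}(I-\rho Z^2)(I-\rho Z^{-2})
\]
gives
\[
(I+BB^\top)^{-1}=\chi^{-1/2}\sum_{j\in\mathbb Z}\rho^{|j|}Z^{2j},\qquad
M_0=\chi^{-1/2}\sum_{j\ge1\text{ odd}}q^{j}\,(Z^{j}-Z^{-j}).
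\]

Let $\ell$ be the odd element of $\{\kappa+1,\kappa+2\}$, and let $N'=\operatorname{lcm}(2,N)$. Since $2\ell\le N-2$, nodes at cyclic offset $\ell$ are at distance $\ell>\kappa$. Collecting the powers of $Z$ that equal $Z^\ell$, we find that the entries of $M_0$ at this offset are
\[
\eta=\chi^{-1/2}\,\frac{q^\ell-q^{N'-\ell}}{1-q^{N'}}\ge\chi^{-1/2}(1-\rho)\,q^{\kappa+2}.
\]

Now let $\hw=w$ have independent entries uniform on $\{\pm W\}$. By~\eqref{eq:regid}, $J-J^\star\ge\sum_t\|u_t-M_0w_t\|^2$. If $u^i_t$ depends only on the entries of $w$ at nodes of $\Nb^\kappa(i)$, then averaging over the entry at offset $\ell$ gives
\[
\mathbb E\,\big|u^i_t-(M_0w_t)^i\big|^2\ge\eta^2W^2\ge c\rho^\kappa W^2 .
\]
For a $\kappa$-localized controller, this applies to every node at $t=0$. For a $\kappa$-confined controller, it applies to every node at every time. This gives the two locality terms.

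Finally, $\|B\|_F^2=2b^2N$, so part~(a) gives $\DR(\pi)\ge c\En$. The maximum of two lower bounds is at least half their sum. \qed

\section{Proof of Theorem~\ref{thm:blow}}\label{app:blow}

The plant sends disturbances through a Hadamard transform, so that a constant disturbance cancels at all outputs but one. The graph is chosen so that the locality constraints delete exactly the negative terms of each cancelling sum.

\paragraph{Step 1: The graph.}
Let $\mathcal Y=(\mathbb F_2^s)^{\kappa/2}$ and $Y=|\mathcal Y|=2^{s\kappa/2}$. An element $y$ has digits $y_1,\dots,y_{\kappa/2}\in\mathbb F_2^s$, and $\langle\cdot,\cdot\rangle$ denotes the dot product over $\mathbb F_2$. For $1\le\ell\le\kappa/2$, write $y\sim_\ell y'$ if $y$ and $y'$ agree outside the $\ell$th digit, and put $c_\ell(y,y')=\langle y_\ell,y'_\ell\rangle$. For $\ell>\kappa/2$, write $y\sim_\ell y'$ if $y=y'$, and put $c_\ell=0$.

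There are two families of nodes.
\begin{itemize}
\item The \emph{main} nodes are $(\ell,y)$ with $0\le\ell\le\kappa+1$ and $y\in\mathcal Y$. Join $(\ell-1,y)$ to $(\ell,y')$ whenever $y\sim_\ell y'$.
\item The \emph{auxiliary} nodes are $(\ell,y,\sigma)$ with $0\le\ell\le\kappa$, $y\in\mathcal Y$ and $\sigma\in\mathbb F_2$. Join $(\ell-1,y,\sigma)$ to $(\ell,y',\sigma+c_\ell(y,y'))$ whenever $y\sim_\ell y'$.
\end{itemize}
Identify $(0,y,0)$ with the \emph{source} $(0,y)$, and $(\kappa,y,0)$ with the \emph{terminal} $(\kappa+1,y)$. The resulting graph has $N=(3\kappa+2)Y$ nodes and degree at most $2^{s+1}$.

\paragraph{Step 2: The ball around a source.}
From a source $(0,j)$, every main node in layer $\kappa/2$ is reached in $\kappa/2$ steps. Hence $\Nb^\kappa(0,j)$ contains all main nodes in layers $0,\dots,\kappa$, and $\Nb^{\kappa+1}(0,j)$ contains all main nodes. We claim that
\begin{equation}\label{eq:ball}
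(\kappa+1,b)\in\Nb^\kappa(0,j)\iff\langle j,b\rangle=0 .
\end{equation}

Give terminals height $\kappa$, and give every other node its layer index as height. An edge changes the height by at most one. So a path of length at most $\kappa$ from a source to a terminal must rise at every step. Its last edge cannot come from the main node $(\kappa,b)$, which also has height $\kappa$. Tracing the path backward, it therefore uses only auxiliary edges.

There is exactly one rising auxiliary path from $(0,j,0)$ to a node of the form $(\kappa,b,\sigma)$. It changes $j_\ell$ to $b_\ell$ at step $\ell\le\kappa/2$, and it ends with $\sigma=\langle j,b\rangle$. This proves~\eqref{eq:ball}.

\paragraph{Step 3: The plant.}
For $1\le\ell\le\kappa/2$, let $U_\ell(y',y)=2^{-s/2}(-1)^{c_\ell(y,y')}$ if $y\sim_\ell y'$, and zero otherwise. For $\ell>\kappa/2$, let $U_\ell=I$. These matrices are orthogonal, and
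\[
(U_{\kappa+1}\cdots U_1)(b,j)=Y^{-1/2}(-1)^{\langle j,b\rangle}.
\]
Let $A$ map main layer $\ell-1$ to main layer $\ell$ by $U_\ell$, for $1\le\ell\le\kappa+1$, and let all its other entries vanish. Take $B=Q=R=Q_T=I$.

Then $A$ has range $1$, $\|A\|=1$, and $I\preceq S_\infty\preceq5I$. This gives Assumption~\ref{as:model}. Assumption~\ref{as:loc} holds with $\bar K^i=-A$.

\paragraph{Step 4: The responses.}
Consider a unit impulse at the source $(0,j)$ at a time $k\le T-\kappa-2$. Nodes that are not main nodes are decoupled and undisturbed. Their states and inputs therefore vanish in both the offline and the localized optimum.

Multiply the states and inputs of main layer $\ell$ by $U_{\kappa+1}\cdots U_{\ell+1}$. This preserves the cost and leaves the terminal layer unchanged. It splits the plant into independent scalar chains indexed by $b\in\mathcal Y$, and chain $b$ receives the impulse $Y^{-1/2}(-1)^{\langle j,b\rangle}$. By Step~2, the only locality constraints on main nodes require the terminal state of chain $b$ to vanish when $\langle j,b\rangle=1$. Hence $\Psi_\kappa$ agrees with $\Psi$ on the chains with $\langle j,b\rangle=0$, and it has zero terminal state on the others.

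Each chain splits further according to the value of time minus layer. For a unit impulse, only the states $\xi_\ell$ in layer $\ell$ at time $k+1+\ell$ are nonzero. In the offline problem they minimize
\[
\sum_{\ell=0}^{\kappa+1}\big(\xi_\ell^2+(\xi_\ell-\xi_{\ell-1})^2\big),\qquad\xi_{-1}=1 .
\]
The optimality conditions are $\xi_\kappa=2\xi_{\kappa+1}$ and $\xi_{\ell-1}=3\xi_\ell-\xi_{\ell+1}$ for $0\le\ell\le\kappa$. Read backward, the sequence is $\xi_{\kappa+1}\cdot(1,2,5,13,\dots)$, and it grows by a factor of at most $3$ per step. Hence $\eta\coloneqq\xi_{\kappa+1}\ge3^{-(\kappa+2)}$.

\paragraph{Step 5: The regret.}
Let $w=\hw$ equal $W$ at every source at every time $k\le T-\kappa-2$, and zero elsewhere. Fix such a $k$ and some $b\ne0$. At time $k+\kappa+2$, the offline state at terminal $b$ is
\[
W\eta Y^{-1/2}\sum_j(-1)^{\langle j,b\rangle}=0 .
\]
Under $\PS_\kappa$, only the $Y/2$ sources with $\langle j,b\rangle=0$ contribute, and the state is $W\eta\sqrt Y/2$. By~\eqref{eq:regid}, and since $T\ge2\kappa+2$ and $Y\ge2$,
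\[
\DR(\PS_\kappa)\ge(T-\kappa-1)(Y-1)\frac{W^2\eta^2Y}{4}\ge\frac{TY^2W^2}{16\cdot9^{\kappa+2}} .
\]
Dividing by $NTW^2$ and using $v(\kappa+1)\le N=(3\kappa+2)Y$ proves both inequalities. \qed

\section{Proof of Proposition~\ref{prop:nec}}\label{app:nec}

Fix $\lambda>1$ and put $\beta=(\lambda+\lambda^{-1})^{-1}<1/2$. On the path with nodes $-r,\dots,r$, take $A=2I$ and $Q=R=I$. Let $B$ be tridiagonal, with $1$ on the diagonal and $\beta$ next to it. Since $B\succeq(1-2\beta)I$, the gain $K=-2B^{-1}$ is bounded independently of $r$, and $A+BK=0$. So Assumption~\ref{as:model} holds with constants depending only on $\lambda$, and $J^\star\le C\|w\|^2$.

Let $\varphi^j=(-\lambda)^j$. Then $(B\varphi)^j=0$ for $|j|<r$. Consequently, whenever $u_t$ vanishes at the two endpoints,
\begin{equation}\label{eq:mode}
\varphi^\top x_{t+1}=2\varphi^\top x_t+\varphi^\top w_t .
\end{equation}
Let $w^\ast$ be the impulse of size $W$ at node $0$ and time $0$.

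\paragraph{Part (a).}
Take $r=\kappa+2$. Besides norm bounds and stabilizability, the hypotheses of~\cite[Theorem~5.3]{wu} are the following three, and each holds.
\begin{itemize}
\item The graph has sub-exponential growth, since spheres have at most two nodes.
\item The pair obtained from $(A,B)$ by zeroing the rows outside $\Nb^\kappa(i)$ is uniformly stabilizable, since the gain $K$ makes its closed-loop matrix zero.
\item The block of $B$ with rows at distance $\kappa+1$ from $i$ and columns in $\Nb^\kappa(i)$ has full rank. It has at most two rows, each with a single nonzero entry $\beta$, and these lie in different columns.
\end{itemize}
Under $w=\hw=w^\ast$, the trajectory of $\PS_\kappa$ lies in $\mathcal Z_0$. By~\eqref{eq:mode}, $\varphi^\top x_T=2^{T-1}W$. Therefore
\[
\DR(\PS_\kappa)\ge4^{T-1}W^2/\|\varphi\|^2-CW^2 ,
\]
where $\varphi$ does not depend on $T$.

\paragraph{Part (b).}
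Take $\lambda=(3/2)^{1/(\kappa+1)}$ and $r=(\kappa+1)T$. Run a $\kappa$-localized controller with $\hw=0$, once on $w=0$ and once on $w=w^\ast$. Both pairs are admissible when $\eps=W^2$.

Before the exchange at time $t\ge1$, the states and the knowledge of the nodes differ between the two runs only where $|j|\le(\kappa+1)(t-1)$. This follows by induction, since an exchange extends the affected region by $\kappa$ hops and the dynamics by one more. In particular, the inputs of the two runs agree at the endpoints.

Applying~\eqref{eq:mode} to the difference $\delta$ of the state trajectories gives $\varphi^\top\delta_T=2^{T-1}W$. On the support of $\delta_T$ we have $|\varphi^j|\le(3/2)^{T-1}$. Hence $\|\delta_T\|\ge(4/3)^{T-1}W/\sqrt N$. One of the two runs has cost at least $\|\delta_T\|^2/4$, so
\[
\DR(\pi)\ge\frac{(16/9)^{T-1}W^2}{4N}-CW^2,\qquad N=2(\kappa+1)T+1 .
\]
This is exponential in $T$. \qed

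\end{document}
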